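\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Geo}{Geo}
\DeclareMathOperator{\NB}{NB}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\DLap}{DLap}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\title{Private Counting from Memoryless Noise:\\
A Short Proof of Near-Central Accuracy in the Shuffled Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shuffled model of differential privacy (DP), an analyzer sees the users' messages without learning who sent them. Ghazi, Kumar, Manurangsi, and Pagh showed that bits can be summed in this model with error arbitrarily close to that of the central Discrete Laplace mechanism, while each user sends $1+o(1)$ bits in expectation. We give a short, self-contained proof of their theorem, with a communication overhead smaller than theirs by a factor of order $1/\eps$. After one change to the noise in their protocol, privacy follows from three applications of the memorylessness of the geometric distribution. The proof needs no likelihood-ratio estimate, concentration inequality, or composition theorem. It also yields their result for histograms.
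\end{abstract}

\section{Introduction}

How accurately a statistic can be released under \emph{differential privacy} (DP) \citep{DMNS06,DKMMN06} depends on whom the users trust. Suppose that each of $n$ users holds a bit, and that we want the sum. In the \emph{central} model, a trusted curator adds Discrete Laplace noise to the true sum. The error is $O(1/\eps)$, which is optimal \citep{GRS12}. In the \emph{local} model nobody is trusted, and the error grows as $\sqrt n$ \citep{BNO08,CSS12}.

\paragraph{Shuffled Privacy Model.}
The shuffled model \citep{Bittau17,EFMRTT19,CSUZZ19} lies between these two. The users trust only a shuffler, which passes their messages to the analyzer in random order.

\paragraph{Summation.}
\citet{GKMP20} proved that a shuffler is enough for nearly central accuracy at almost no cost in communication. Their Correlated Distributed Mechanism uses the messages $+1$ and $-1$. Besides their inputs, the users jointly send a geometric number of $+1$'s, a geometric number of $-1$'s, and a \emph{flood} of cancelling pairs $\{+1,-1\}$, whose size is negative binomial. The difficulty is privacy, because the analyzer sees both message counts, and the two are correlated.

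The original privacy proof has two parts. The first (Theorem~18 in the arXiv version) conditions on the difference of the counts, truncates the remaining geometric noise at $\Delta=O(\log(1/\delta)/\eps)$, and bounds a divergence between the conditional distributions. The second (Theorem~13) shows that negative binomial noise hides shifts of size up to $\Delta$, using a likelihood-ratio estimate and a Chernoff bound.

\paragraph{Subsequent Works.}
\citet[Lemma~9]{GKMPS21} removed the truncation by comparing the conditional distributions more closely. This lowers the overhead to $O(\log(1/\delta)/(\gamma\eps n))$, where $\gamma$ is the accuracy parameter in Theorem~\ref{thm:main} below. Their proof still invokes the negative binomial theorem.

The simplest privacy analysis that we know for a protocol of this kind, and the closest to ours, is due to \citet[Lemma~8 in the arXiv version]{GKM24}. They treat the two directions of the DP inequality separately, using the $+1$ noise for one, and the $-1$ noise together with the flood for the other. We take this division of labor from them. Their theorem is a different one: it gives pure DP with about $\log(n)/\eps$ messages per user. Its proof works with explicit mass functions and rests on a likelihood-ratio estimate for a Poisson flood. Thus all three proofs have to analyze the distribution of the total flood. Ours does not.

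\subsection{Main Results}

We reprove the main theorem of \citet[Theorem~1]{GKMP20} in the following form.

\begin{theorem}[\bf Binary Summation Protocol]\label{thm:main}
Let $0<\eps\le O(1)$ and $\delta,\gamma\in(0,1/2)$. The sum of $n$ bits can be estimated by an $(\eps,\delta)$-DP protocol in the multi-message shuffled model whose error is distributed exactly as $\DLap((1-\gamma)\eps)$, and in which each user sends at most
\[
1+O\left(\frac{\log^2(1/\delta)}{\gamma\eps n}\right)
\]
one-bit messages in expectation.
\end{theorem}

The original statement has $\eps^2$ in the denominator, so it follows from this one because $\eps\le O(1)$. Their histogram result follows with the same saving.

\begin{corollary}[\bf Histogram Protocol]\label{cor:hist}
For $\eps,\delta,\gamma$ as above, a histogram with $B$ buckets can be estimated by an $(\eps,\delta)$-DP protocol in the multi-message shuffled model with independent $\DLap((1-\gamma)\eps/2)$ errors in the buckets. Each user sends at most $1+O\left(\frac{B\log^2(1/\delta)}{\gamma\eps n}\right)$ messages of $\lceil\log_2 B\rceil+1$ bits in expectation.
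\end{corollary}

At the price of one Chernoff bound, the same argument also recovers the sharper overhead of \citet{GKMPS21}, with $\log(1/\delta)$ in place of $\log^2(1/\delta)$. This refinement is not needed for the results above.

\subsection{Overview of Techniques}

\paragraph{Three Shifts.}
The analyzer sees a point of $\Z^2$, namely the numbers of $+1$'s and of $-1$'s. Changing one input moves this point by $\pm(1,0)$. A geometric variable hides an increase by one, since adding one to it is the same as conditioning it to be positive. The two geometric noises therefore hide the shifts $(1,0)$ and $(0,1)$. As
\[
(-1,0)=(0,1)+(-1,-1),
\]
the flood only has to hide the \emph{removal} of one pair.

\paragraph{A Geometric Variable with a Minus Sign.}
To hide a removal, we subtract a geometric variable $G$ from a constant $m$ and send $\max(m-G,0)$ pairs. We call this number a \emph{burst}. Adding one to $G$ removes a pair unless $G\ge m$, so the third shift is hidden for the same reason as the first two.

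One burst would suffice, but the users are symmetric and cannot agree on who sends it. Each of them therefore sends bursts at a small rate, chosen so that somebody very likely does. The proof looks only at the first burst. The others cancel in the analyzer's sum and cost nothing but communication.

\paragraph{Origins of the Ingredients.}
The protocol is that of \citet{GKMP20} with a different flood. Splitting Discrete Laplace noise into negative binomial shares appears in \citet{GX17}. Letting each user add a full dose of noise with probability about $\log(1/\delta)/n$ is an idea of \citet{SCRCS11}, used in the shuffled model by \citet{GPV19}; in those works the surplus doses increase the error. Shifted and truncated geometric noise is a familiar choice for dummy counts \citep{CHM21,MSE25}, and one-sided noise was used for one-sided guarantees by \citet{KDHMM20}. Our contribution is to build the flood from these devices, so that memorylessness alone proves privacy.

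\subsection{Organization}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:mech} proves Theorem~\ref{thm:main} in full. Section~\ref{sec:conc} lists open questions. Appendix~\ref{app:hist} proves Corollary~\ref{cor:hist}, and Appendix~\ref{app:nb} gives the sharper overhead.

\section{Preliminaries}\label{sec:prelim}

Two datasets are \emph{neighbors} if they differ in the input of exactly one user.

\begin{definition}[Differential Privacy \citep{DMNS06,DKMMN06}]
A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr[\mathcal M(\mathbf x)\in S]\le e^{\eps}\Pr[\mathcal M(\mathbf x')\in S]+\delta$ for all neighbors $\mathbf x,\mathbf x'$ and all sets $S$ of outputs.
\end{definition}

\paragraph{Shuffled Model.}
Every user runs the same randomizer, with independent randomness, and obtains a multiset of messages. The analyzer receives all the messages in uniformly random order. The protocol is $(\eps,\delta)$-DP if this shuffled list is. The list can be generated from the number of copies of each message, so it suffices to prove privacy for these counts, which we call the \emph{view}.

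\paragraph{Distributions.}
For $\alpha>0$, the Discrete Laplace distribution $\DLap(\alpha)$ gives $k\in\Z$ mass proportional to $e^{-\alpha|k|}$. We write $G\sim\Geo(\alpha)$ if $G$ is a non-negative integer with $\Pr[G\ge k]=e^{-\alpha k}$ for $k=0,1,\dots$. Its mean is $1/(e^\alpha-1)\le1/\alpha$.

For $r>0$ and $p\in(0,1)$, the negative binomial distribution $\NB(r,p)$ has mass $\binom{k+r-1}{k}(1-p)^rp^k$ at $k\ge0$ and generating function $\big(\frac{1-p}{1-pz}\big)^r$. In particular, $\NB(1,e^{-\alpha})=\Geo(\alpha)$. The Poisson distribution $\Poi(\lambda)$ has generating function $e^{\lambda(z-1)}$. Multiplying generating functions shows that $n$ independent samples from $\NB(r/n,p)$ sum to $\NB(r,p)$, and that $n$ independent samples from $\Poi(\lambda/n)$ sum to $\Poi(\lambda)$.

\begin{lemma}[Memorylessness]\label{lem:mem}
Let $G\sim\Geo(\alpha)$ be independent of $R$. For every function $f$ and set $S$,
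\[
\Pr[f(G+1,R)\in S]\le e^{\alpha}\Pr[f(G,R)\in S].
\]
\end{lemma}

\begin{proof}
The pair $(G+1,R)$ is distributed as $(G,R)$ conditioned on $G\ge1$, which is an event of probability $e^{-\alpha}$.
\end{proof}

\section{The Geometric Burst Mechanism}\label{sec:mech}

Given $\eps_1,\eps_2>0$ and $\delta\in(0,1/2)$, put
\[
\lambda=\ln(2/\delta),\qquad m=\lceil\lambda/\eps_2\rceil .
\]
A \emph{burst} is a sample of $\max(m-G,0)$, where $G\sim\Geo(\eps_2)$. All samples below are independent.

\begin{algorithm}[H]
\caption{Randomizer of user $i$, on input $x_i\in\{0,1\}$.}\label{alg:rand}
\begin{algorithmic}[1]
\STATE Sample $X_i,Y_i\sim\NB(1/n,e^{-\eps_1})$.
\STATE Sample $N_i\sim\Poi(\lambda/n)$, and let $Z_i$ be the sum of $N_i$ bursts.
\STATE Send $x_i+X_i+Z_i$ copies of $+1$ and $Y_i+Z_i$ copies of $-1$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Analyzer.}\label{alg:an}
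\begin{algorithmic}[1]
\STATE Output the sum of all messages.
\end{algorithmic}
\end{algorithm}

Let $s=\sum_i x_i$. Summing over the users, the view is distributed as $(s,0)+V$, where
\[
V=(X+Z,\;Y+Z),\qquad Z=\sum_{j=1}^{N}\max(m-G_j,0),
\]
and $X,Y\sim\Geo(\eps_1)$, $N\sim\Poi(\lambda)$, and $G_1,G_2,\ldots\sim\Geo(\eps_2)$ are independent. The distribution of $V$ does not depend on the inputs.

\paragraph{Accuracy.}
The analyzer outputs $s+X-Y$. With $q=e^{-\eps_1}$, we have $\Pr[X-Y=k]=q^{|k|}\sum_{j\ge0}(1-q)^2q^{2j}$ for every $k\in\Z$, which is proportional to $q^{|k|}$.

\begin{observation}\label{obs:acc}
The error is distributed as $\DLap(\eps_1)$.
\end{observation}

\paragraph{Expected Communication.}
User $i$ sends $x_i+X_i+Y_i+2Z_i$ messages. Here $\E[X_i]=\E[Y_i]\le1/(\eps_1n)$, and $\E[Z_i]\le\lambda m/n$ because no burst exceeds $m$.

\begin{observation}\label{obs:comm}
Each user sends at most $x_i+\frac2n\big(\frac1{\eps_1}+\lambda m\big)$ messages in expectation.
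\end{observation}

\paragraph{Privacy.}
We add one to each of $X$, $Y$, and $G_1$ in turn.

\begin{lemma}[Three Shifts]\label{lem:shifts}
For every $S\subseteq\Z^2$,
\begin{align}
\Pr[V+(1,0)\in S]&\le e^{\eps_1}\Pr[V\in S],\label{eq:x}\\
\Pr[V+(0,1)\in S]&\le e^{\eps_1}\Pr[V\in S],\label{eq:y}\\
\Pr[V-(1,1)\in S]&\le e^{\eps_2}\Pr[V\in S]+\delta.\label{eq:z}
\end{align}
\end{lemma}

\begin{proof}
Inequalities \eqref{eq:x} and \eqref{eq:y} are Lemma~\ref{lem:mem} applied to $X$ and to $Y$. For \eqref{eq:z}, let $V'$ be the result of replacing $G_1$ by $G_1+1$ in the definition of $V$. Lemma~\ref{lem:mem} gives $\Pr[V'\in S]\le e^{\eps_2}\Pr[V\in S]$. Moreover, $V'=V-(1,1)$ unless $N=0$ or $G_1\ge m$, and this exception has probability at most $e^{-\lambda}+e^{-\eps_2m}\le\delta$.
\end{proof}

\subsection{Near-Central Accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eps_1=(1-\gamma)\eps$ and $\eps_2=\gamma\eps$. The sums of neighboring datasets differ by one. So after a common translation, their views are distributed as $V\pm(1,0)$ and $V$, and we need
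\[
\Pr[V\pm(1,0)\in S]\le e^{\eps}\Pr[V\in S]+\delta\qquad\text{for all }S\subseteq\Z^2 .
\]
For the plus sign, use \eqref{eq:x}. For the minus sign, apply \eqref{eq:z} to the set $S-(0,1)$, and then \eqref{eq:y}:
\begin{equation}\label{eq:minus}
\Pr[V-(1,0)\in S]\le e^{\eps_2}\Pr[V+(0,1)\in S]+\delta\le e^{\eps_1+\eps_2}\Pr[V\in S]+\delta .
\end{equation}
Hence the protocol is $(\eps,\delta)$-DP. Its error is $\DLap((1-\gamma)\eps)$ by Observation~\ref{obs:acc}. By Observation~\ref{obs:comm}, the expected number of one-bit messages per user is at most
\[
1+\frac1n\left(\frac4\eps+2\lambda+\frac{2\lambda^2}{\gamma\eps}\right)
=1+O\left(\frac{\log^2(1/\delta)}{\gamma\eps n}\right),
\]
since $1<\lambda<2\ln(1/\delta)$ and $\eps\le O(1)$.
\end{proof}

\section{Conclusions and Open Questions}\label{sec:conc}

The flood in the Correlated Distributed Mechanism only has to hide the loss of one pair, and a single subtracted geometric variable does that. Our protocol sends about $\log(1/\delta)$ bursts and the proof uses one of them, which accounts for the second logarithm in Theorem~\ref{thm:main}. Can that factor be removed by memorylessness alone, without the Chernoff bound of Appendix~\ref{app:nb}? It would also be interesting to know whether bursts shorten the analysis of real summation by \citet{GKMPS21}, where there are many kinds of zero-sum noise.

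\appendix

\section{From Binary Summation to Histograms}\label{app:hist}

\begin{proof}[Proof of Corollary~\ref{cor:hist}]
User $i$ now holds $x_i\in\{1,\dots,B\}$. Take $\eps_1=(1-\gamma)\eps/2$ and $\eps_2=\gamma\eps$. As in \citet{GKMP20}, the user runs Algorithm~\ref{alg:rand} independently for each bucket $j$, on the bit $\mathbf 1[x_i=j]$, and labels the resulting messages with $j$. The analyzer sums each bucket separately.

\paragraph{Privacy.}
The noise in the view consists of independent copies $V_1,\dots,V_B$ of $V$. Changing one input raises the count of some bucket $a$ by one and lowers that of another bucket $b$ by one. Let $R$ be the noise in the remaining buckets. Apply \eqref{eq:minus} to $V_b$ with $(V_a,R)$ fixed, and then \eqref{eq:x} to $V_a$ with $(V_b,R)$ fixed. For every $S$, this gives
\begin{align*}
\Pr[(V_a+(1,0),\,V_b-(1,0),\,R)\in S]
&\le e^{\eps_1+\eps_2}\Pr[(V_a+(1,0),\,V_b,\,R)\in S]+\delta\\
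&\le e^{2\eps_1+\eps_2}\Pr[(V_a,V_b,R)\in S]+\delta .
\end{align*}
Since $2\eps_1+\eps_2=\eps$, the protocol is $(\eps,\delta)$-DP.

\paragraph{Accuracy and Communication.}
The errors are independent $\DLap(\eps_1)$ variables by Observation~\ref{obs:acc}. Exactly one of a user's $B$ bits equals $1$. Summing Observation~\ref{obs:comm} over the buckets therefore bounds the expected number of messages by $1+\frac{2B}{n}\big(\frac1{\eps_1}+\lambda m\big)=1+O\big(\frac{B\log^2(1/\delta)}{\gamma\eps n}\big)$. Each message is a label and a sign.
\end{proof}

\section{Saving a Logarithm with the Original Flood}\label{app:nb}

The flood entered the privacy proof only through \eqref{eq:z}. Verifying that one inequality for a negative binomial flood recovers the binary case of \citet[Theorem~2]{GKMPS21}. The calculation is a one-sided, unit-shift version of the one in \citet[Theorem~13]{GKMP20}.

\begin{theorem}
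Theorem~\ref{thm:main} and Corollary~\ref{cor:hist} hold with $\log(1/\delta)$ in place of $\log^2(1/\delta)$.
\end{theorem}

\begin{proof}
Put $r=\ln(1/\delta)$ and define $p$ by $1-p=e^{-2}(1-e^{-\eps_2})$. In line~2 of Algorithm~\ref{alg:rand}, sample $Z_i\sim\NB(r/n,p)$ instead, so that $Z\sim\NB(r,p)$. The error and the inequalities \eqref{eq:x} and \eqref{eq:y} are unaffected. For every integer $k\ge r/\eps_2$,
\[
\frac{\Pr[Z=k]}{\Pr[Z=k-1]}=p\cdot\frac{k+r-1}{k}\le1+\frac rk\le e^{\eps_2}.
\]
By Markov's inequality, the remaining values of $Z$ have total probability
\[
\Pr[Z<r/\eps_2]\le e^r\,\E[e^{-\eps_2Z}]=e^r\left(\frac{1-p}{1-pe^{-\eps_2}}\right)^{r}\le e^{r}e^{-2r}=\delta .
\]
Thus $\Pr[Z-1\in T]\le e^{\eps_2}\Pr[Z\in T]+\delta$ for every $T\subseteq\Z$. Fixing $(X,Y)$, taking $T=\{k:(X+k,Y+k)\in S\}$, and averaging proves \eqref{eq:z}. Privacy follows as before. In Observation~\ref{obs:comm}, the term $\lambda m$ is replaced by
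\[
\E[Z]=\frac{rp}{1-p}\le e^2r\left(1+\frac1{\eps_2}\right)=O\left(\frac{\log(1/\delta)}{\gamma\eps}\right),
\]
which gives the stated communication bounds.
\end{proof}

\end{document}
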